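\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\betab}{\boldsymbol{\beta}}
\newcommand{\ub}{\boldsymbol{u}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\qb}{\boldsymbol{q}}
\newcommand{\ab}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\fb}{\boldsymbol{f}}
\newcommand{\gb}{\boldsymbol{g}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\zb}{\boldsymbol{z}}
\newcommand{\tree}{\mathcal{G}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\children}{\mathrm{Child}}
\newcommand{\diag}{\mathrm{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{The Value of Full Information in Least Squares Estimation for Hierarchical Data}
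\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cumings-Menon and Zhuravlev compute the generalized least squares (GLS) estimate, and its variance, for any union of leaves of a tree on which noisy measurements are observed. This paper asks how much is lost when parts of that computation are skipped. When the variances are equal and every parent has at least two children, we show that GLS improves on adding and subtracting the raw measurements by a factor of at most $5$ in variance, for every region and at every depth, and that $5$ is sharp. The off-spine distance used by the U.S. Census Bureau therefore determines the optimal variance up to a constant. When the variances of the children of each vertex sum to at least $\kappa\geq 3$ times its own, the sharp factor is $(2\kappa^2-\kappa+1)/(\kappa-1)^2$. We also find the exact worst-case cost of omitting the fine-to-coarse pass. Finally, with $n$ histogram cells and depth $L$, omitting covariances can understate a variance by a factor of up to exactly $(n+1)n^{L-1}-1$. It is conservative on all trees if and only if the variance matrices in use are simultaneously diagonalizable.
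\end{abstract}

\maketitle

\section{Introduction}

The noisy measurements of the 2020 Census are observed on a rooted tree of geographic units, known as the spine \citep{abowd}. \citet{cz} describe an algorithm that combines all of them into the generalized least squares (GLS) estimator, using a fine-to-coarse pass and then a coarse-to-fine pass. A second algorithm of theirs finds the covariance between the estimates of any two vertices. Together these provide a confidence interval (CI) for any region that is a union of leaves.

Their conclusion notes that a user could instead form an estimate directly from a few noisy measurements, and that the GLS estimator gives narrower CIs than such estimates do. It does not say how much narrower. The answer might be expected to grow with the tree, because the GLS estimator draws on every level and on cancellation between all pieces of the region.

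The purpose of this paper is to determine what each part of the full-information computation is worth in the worst case. A user might skip both passes and simply add and subtract measurements, might skip only the fine-to-coarse pass, or might skip the covariances and add up published variances. The following example illustrates the three shortcuts.

\begin{example}
Suppose the root $r$ has four children, one count is measured at each vertex with variance one, and the region is $H=\{c_1,c_2,c_3\}$. The linear unbiased estimators of its count are
\[ x\,y(r)+(1-x)\big(y(c_1)+y(c_2)+y(c_3)\big)-x\,y(c_4),\qquad x\in\rr, \]
with variance $2x^2+3(1-x)^2$. The best choice with integer coefficients is $y(r)-y(c_4)$, which has variance $2$. A coarse-to-fine pass alone gives $x=3/4$ and variance $21/16$. The GLS estimator has $x=3/5$ and variance $6/5$. A user who adds the GLS variances of the three leaves would report $12/5$. \qed
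\end{example}

The rest of this section provides notation, background, and assumptions, and Section \ref{sec:main} states the results. Sections \ref{sec:add}, \ref{sec:one}, and \ref{sec:cov} treat the three shortcuts in turn. Section \ref{sec:compare} compares the results with those of \citet{hay} and \citet{cohen}, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\subsection{Notation}

For symmetric matrices, $A\leq B$ means that $B-A$ is positive semidefinite. For $x\in\rr$, let $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Let $\tree$ be a finite tree with root $r$ at level $0$ and largest level $L\geq1$, and let $\tree_v$ consist of $v$ and its descendants. The parent of $v$ is $p(v)$. For a function $f$ on $\tree$ we write $\nabla f(v)=f(v)-f(p(v))$, with the convention $f(p(r))=0$. A function $\ab:\tree\to\rr^n$ is \textit{consistent} if $\ab(v)=\sum_{c\in\children(v)}\ab(c)$ at every parent $v$. We identify it with the vector obtained by stacking its values at the leaves.

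The unknown histograms $\betab(v)\in\rr^n$ are consistent, and we observe $\yb(v)=S(v)\betab(v)+\ub(v)$. The GLS estimate of $\betab(v)$ from $\yb(v)$ alone is denoted by $\hat\betab(v|v)$, and the GLS estimate from all observations by $\tilde\betab(v)$. Let
\[ V(v)=\var(\hat\betab(v|v))=\left(S(v)^\top\var(\ub(v))^{-1}S(v)\right)^{-1},\qquad W(v)=\sum_{c\in\children(v)}V(c). \]
The \textit{one-pass estimator} is given by $\bar\betab(r)=\hat\betab(r|r)$ and, for $c\in\children(v)$,
\begin{equation}\label{eq:onepass}
\bar\betab(c)=\hat\betab(c|c)+V(c)W(v)^{-1}\Big(\bar\betab(v)-\sum_{c'\in\children(v)}\hat\betab(c'|c')\Big).
\end{equation}

A \textit{region} is a set $H$ of leaves. We write $\betab_H=\sum_{c\in H}\betab(c)$, and likewise for other consistent functions. A \textit{composition} of $H$ is an integer-valued function $z$ such that $\sum_v z(v)\betab(v)=\betab_H$ for every consistent $\betab$. Equivalently, $z=\nabla f$ for an integer-valued $f$ that agrees on the leaves with the indicator $1_H$. For positive weights $w$, let
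\begin{equation}\label{eq:DE}
D_w(H)=\min_{f:\tree\to\mathbb{Z}}\sum_{v}w(v)\nabla f(v)^2,\qquad E_w(H)=\min_{f:\tree\to\rr}\sum_{v}w(v)\nabla f(v)^2,
\end{equation}
where $f=1_H$ on the leaves in both problems. We call the sum the \textit{energy} of $f$. Truncating $f$ to $[0,1]$ does not increase its energy, so both minima are attained with values in $[0,1]$. We omit the subscript when $w\equiv1$. Thus $D(H)$ is the least number of vertices that must be added or subtracted to form $H$, \textit{i.e.}, its \textit{off-spine distance}.

\subsection{The Decennial Census Setting}

Many regions of interest, such as incorporated places and voting districts, are not vertices of the spine. The Census Bureau altered its internal spine to reduce the off-spine distances of selected regions, on the grounds that distant regions tend to be estimated less accurately \citep{spines}. It is clear that a small distance is sufficient for a small variance. Theorem \ref{thm:five} gives conditions under which it is also necessary.

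The other two shortcuts arise in the same setting. The estimator \eqref{eq:onepass} is a linear idealization of the TopDown algorithm of \citet{abowd}, in which parent-child consistency is the only constraint. Adding variances is the natural course for a user who holds CIs for individual geographic units and wants a CI for their union.

\subsection{Previous Literature}

\citet{hay} derive the GLS estimator for scalar counts on complete trees and bound its variance on range queries from above. \citet{qardaji} and \citet{honaker} quantify its benefit for range and prefix queries, and \citet{andersson} analyze prefix estimators that use subtraction. These works concern intervals in regular trees. For arbitrary regions, the closest work is that of \citet{spines}, described above, and \citet{cohen}, who give the exact variance of a scalar one-pass estimator. We are not aware of an earlier lower bound on the GLS variance in terms of off-spine distance.

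More recently, \citet{ghazi} accelerate the two-pass algorithm, incorporate the census constraints, and measure its advantage over TopDown empirically. The preprint \citet{improved} obtains the optimal maximum variance over the vertices of a complete tree by changing how measurements are released. Here the measurements are fixed, and the comparisons hold for every region.

Several of our tools are classical. The quantities in \eqref{eq:DE} are a minimum cut and an effective conductance \citep{lyons}. In phylogenetics, $D$ is the parsimony score of \citet{fitch} and $E$ is the squared-change parsimony score \citep{maddison}, and the recursion \eqref{eq:dp} is the usual parsimony recursion \citep{sankoff}. Appendix \ref{app:lower} is an instance of the Bellman function method \citep{ntv}. The Cauchy--Binet expansion in Lemma \ref{lem:rigid} is standard in the study of projections; see \citet{maurer} and \citet{bental}. When $n=1$, Theorem \ref{thm:cov} reduces to the known fact that a Schur complement of a graph Laplacian is a Laplacian \citep{dorfler}.

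\subsection{Assumptions}

We use the following conditions.
\begin{enumerate}[label=(\roman*)]
\item\label{a:model} Each $S(v)$ is fixed and has full column rank. The vectors $\ub(v)$ are independent, with mean zero and known positive definite variance matrices.
\item\label{a:growth} For a given $\kappa>0$, every parent $v$ satisfies $W(v)\geq\kappa V(v)$.
\item\label{a:diag} There is an invertible matrix $T$ such that $V(v)=T\,\diag(w_1(v),\dots,w_n(v))\,T^\top$ for every $v$.
\end{enumerate}

Assumption \ref{a:model} is the model of \citet{cz} and holds throughout. We do not require the leaves to share a level, although they do in all of our examples. When the variances are equal, Assumption \ref{a:growth} says that every parent has at least $\kappa$ children. Some such condition is needed for a bound that is free of $L$, because on a path GLS averages $L+1$ measurements of the same count. A parent with one child can be merged with that child beforehand by inverse-variance weighting.

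Assumption \ref{a:diag} always holds when $n=1$. It also holds when each vertex measures marginals of its histogram with independent errors whose variance depends only on the vertex and the marginal. In that case $V(v)^{-1}$ is a linear combination of Kronecker products of identity and all-ones matrices, and these commute; \citet{xiao} exploit this structure.

Under Assumption \ref{a:diag}, let $z_i$ be a composition that attains $D_{w_i}(H)$. We define the \textit{add-subtract estimator} $\check\betab_H$ by
\[ (T^{-1}\check\betab_H)[i]=\sum_v z_i(v)\,(T^{-1}\hat\betab(v|v))[i]. \]
When one count is measured at each vertex, this is the best estimator that only adds and subtracts measurements.

\subsection{Main Results}\label{sec:main}

The first result shows that off-spine distance determines the GLS variance, with a constant that does not depend on the size or shape of the tree. This result and the next are reduced to scalar inequalities in Section \ref{sec:add} and proved in Appendices \ref{app:lower} and \ref{app:extremal}.

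\begin{theorem}\label{thm:five}
Suppose every parent has at least two children, and that $V_-\leq V(v)\leq V_+$ for all $v$, where $V_-$ and $V_+$ are positive definite. Then every region $H$ satisfies
\[ \tfrac15 D(H)\,V_-\leq\var(\tilde\betab_H)\leq D(H)\,V_+. \]
The constant $1/5$ cannot be increased, even for complete binary trees with $n=1$ and equal variances.
\end{theorem}

The second result allows the variances to differ by arbitrary factors across the tree. Let
\[ C(\kappa)=\begin{cases}\dfrac{2(\kappa+1)}{\kappa-1} & 1<\kappa\leq3,\\[2ex] \dfrac{2\kappa^2-\kappa+1}{(\kappa-1)^2} & \kappa\geq3.\end{cases} \]

\begin{theorem}\label{thm:kappa}
If Assumptions \ref{a:growth} and \ref{a:diag} hold with $\kappa>1$, then every region $H$ satisfies
\[ \var(\tilde\betab_H)\leq\var(\check\betab_H)\leq C(\kappa)\var(\tilde\betab_H). \]
The constant is the best possible for every $\kappa\geq3$, and for $\kappa=1+2/j$ with $j$ a positive integer. For odd integers $\kappa\geq3$, it is the best possible even for complete $\kappa$-ary trees with equal variances.
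\end{theorem}

For example, $C(3)=4$, $C(10)=191/81$, and $C(\kappa)\to2$ as $\kappa\to\infty$. Thus the add-subtract standard error is at most twice the GLS standard error when $\kappa=3$, and at most $1.54$ times it when $\kappa=10$.

The remaining results do not assume \ref{a:diag}. The next one, proved in Section \ref{sec:one}, bounds the value of the fine-to-coarse pass for all linear functions of the leaf histograms at once.

\begin{theorem}\label{thm:onepass}
If Assumption \ref{a:growth} holds, then the stacked leaf estimates satisfy
\[ \var(\bar\betab)\leq\left(1+\kappa^{-1}+\dots+\kappa^{-L}\right)\var(\tilde\betab). \]
The constant is the best possible for every $\kappa>0$, $L$, and $n$.
\end{theorem}

The last two results concern the omission of covariances, and are proved in Section \ref{sec:cov} and Appendix \ref{app:cov}. Here vector-valued measurements behave very differently from scalar ones.

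\begin{theorem}\label{thm:cov}
If $H$ is the union of any number of disjoint regions $H_1,\dots,H_k$, then
\[ \var(\tilde\betab_H)\leq\left((n+1)n^{L-1}-1\right)\sum_{i=1}^k\var(\tilde\betab_{H_i}). \]
The constant is the best possible for every $n$ and $L$.
\end{theorem}

\begin{theorem}\label{thm:iff}
For a nonempty set $\mathcal{F}$ of positive definite $n\times n$ matrices, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item There is an invertible $T$ such that $T^{-1}V(T^{-1})^\top$ is diagonal for every $V\in\mathcal{F}$.
\item On every tree with all $V(v)\in\mathcal{F}$, all disjoint regions satisfy $\var(\tilde\betab_{H_1\cup\dots\cup H_k})\leq\sum_i\var(\tilde\betab_{H_i})$.
\end{enumerate}
\end{theorem}

\section{The Add-Subtract Estimator}\label{sec:add}

We begin by writing the GLS variance as a minimum energy. Let $\|\xb\|_v^2=\xb^\top V(v)\xb$.

\begin{lemma}\label{lem:energy}
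Given a vector $\qb(c)\in\rr^n$ for each leaf $c$,
\[ \var\Big(\sum_c\qb(c)^\top\tilde\betab(c)\Big)=\min_{\fb}\sum_v\|\nabla\fb(v)\|_v^2, \]
where $\fb:\tree\to\rr^n$ ranges over the functions that equal $\qb$ on the leaves.
\end{lemma}
\begin{proof}
Every $\zb:\tree\to\rr^n$ equals $\nabla\fb$ for a unique $\fb$. The estimator $\sum_v\zb(v)^\top\hat\betab(v|v)$ has mean $\sum_c\fb(c)^\top\betab(c)$, with the sum taken over leaves, and variance $\sum_v\|\nabla\fb(v)\|_v^2$. The GLS estimator has this form, because its normal equations involve $\yb(v)$ only through $V(v)^{-1}\hat\betab(v|v)$. It has the least variance among linear unbiased estimators by Aitken's Theorem \citep{aitken}.
\end{proof}

Under Assumption \ref{a:diag}, this minimum separates over the coordinates of $T^\top\fb$. Hence
\begin{equation}\label{eq:diag}
\var(\tilde\betab_H)=T\,\diag\big(E_{w_i}(H)\big)\,T^\top,\qquad\text{while}\qquad \var(\check\betab_H)=T\,\diag\big(D_{w_i}(H)\big)\,T^\top.
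\end{equation}
The lemma also shows that $\var(\tilde\betab_H)$ is monotone in each $V(v)$. So, in the setting of Theorem \ref{thm:five}, it lies between $E(H)V_-$ and $E(H)V_+$. Since $E_w\leq D_w$, the inequalities in Theorems \ref{thm:five} and \ref{thm:kappa} reduce to
\begin{align}
D(H)&\leq5E(H) &&\text{if every parent has at least two children,}\label{eq:five}\\
D_w(H)&\leq C(\kappa)E_w(H) &&\text{if }\textstyle\sum_{c\in\children(v)}w(c)\geq\kappa w(v)\text{ at every parent }v.\label{eq:kappa}
\end{align}

Their proofs follow a recursion that computes $D_w(H)$ in linear time. For $t\in\{0,1\}$, let $d_v(t)$ be the least value of $\sum_{x\in\tree_v}w(x)\nabla f(x)^2$ over $\{0,1\}$-valued $f$ that equal $1_H$ on the leaves, when $f(p(v))$ is set to $t$. Let $m(v)=\min_t d_v(t)$ and $\phi(v)=d_v(0)-d_v(1)$. At a leaf, $m(v)=0$, and $\phi(v)$ is $w(v)$ if $v\in H$ and $-w(v)$ otherwise. At a parent, $d_v(t)=\min_{s\in\{0,1\}}\{w(v)|s-t|+\sum_c d_c(s)\}$. With sums over $c\in\children(v)$, this gives
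\begin{equation}\label{eq:dp}
\begin{split}
m(v)&=\sum_c m(c)+\min\Big\{\sum_c\phi(c)^+,\ \sum_c\phi(c)^-\Big\},\\
\phi(v)&=\text{the point of }[-w(v),w(v)]\text{ nearest to }\sum_c\phi(c).
\end{split}
\end{equation}
At the root, $D_w(H)=d_r(0)=m(r)+\phi(r)^+$. Appendix \ref{app:lower} shows by induction that the energy of each subtree covers a fixed fraction of $m(v)$, with a remainder that depends on $\phi(v)$ and can be used higher in the tree.

\section{The One-Pass Estimator}\label{sec:one}

The one-pass estimator corresponds to one particular function in Lemma \ref{lem:energy}. We compare its energy with that of any other.

\begin{proof}[Proof of Theorem \ref{thm:onepass}]
Fix $\qb$ as in Lemma \ref{lem:energy}. Let $\gb=\qb$ on the leaves and $\gb(v)=W(v)^{-1}\sum_{c\in\children(v)}V(c)\gb(c)$ at each parent. By \eqref{eq:onepass},
\[ \sum_{c\in\children(v)}\gb(c)^\top\bar\betab(c)=\gb(v)^\top\bar\betab(v)+\sum_{c\in\children(v)}\nabla\gb(c)^\top\hat\betab(c|c). \]
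Summing over parents shows that $\sum_c\qb(c)^\top\bar\betab(c)=\sum_v\nabla\gb(v)^\top\hat\betab(v|v)$, which has variance $\sum_v\|\nabla\gb(v)\|_v^2$.

Let $\Gamma_i=\sum_{l=0}^i\kappa^{-l}$, and let $\fb$ be any function that equals $\qb$ on the leaves. We claim that, for $v$ in level $L-i$,
\begin{equation}\label{eq:hardy}
\sum_{x\in\tree_v}\|\nabla\fb(x)\|_x^2\geq\frac1{\Gamma_L}\sum_{x\in\tree_v\setminus\{v\}}\|\nabla\gb(x)\|_x^2+\frac1{\Gamma_i}\|\gb(v)-\fb(p(v))\|_v^2.
\end{equation}
This holds at a leaf because $\Gamma_i\geq1$. At a parent, $\sum_cV(c)\nabla\gb(c)=\boldsymbol{0}$, so Assumption \ref{a:growth} implies
\[ \sum_{c\in\children(v)}\|\gb(c)-\fb(v)\|_c^2\geq\sum_{c\in\children(v)}\|\nabla\gb(c)\|_c^2+\kappa\|\gb(v)-\fb(v)\|_v^2. \]
Also, since $\Gamma_i=1+\Gamma_{i-1}/\kappa$, the Cauchy--Schwarz inequality gives
\[ \frac{\kappa}{\Gamma_{i-1}}\|\gb(v)-\fb(v)\|_v^2+\|\nabla\fb(v)\|_v^2\geq\frac1{\Gamma_i}\|\gb(v)-\fb(p(v))\|_v^2. \]
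Summing \eqref{eq:hardy} over the children, and then using these two inequalities and $\Gamma_{i-1}\leq\Gamma_L$, proves \eqref{eq:hardy} at $v$. At the root, \eqref{eq:hardy} and Lemma \ref{lem:energy} give the stated bound.

For sharpness, take a complete binary tree with $V(c)=\kappa V(p(c))/2$ for $c\neq r$. The sums of $\hat\betab(v|v)$ over the levels $l=0,\dots,L$ are independent unbiased estimates of $\betab(r)$, with variances $\kappa^lV(r)$. Their inverse-variance-weighted mean has variance $V(r)/\Gamma_L$, whereas $\var(\bar\betab(r))=V(r)$.
\end{proof}

\section{Omitting Covariances Between Estimates}\label{sec:cov}

Call a nonzero consistent function $\ab$ \textit{rigid} if every consistent $\bb$ with $\bb(v)\in\mathrm{span}(\ab(v))$ for all $v$ is a multiple of $\ab$. The following lemma, proved in Appendix \ref{app:cov}, shows that rigid functions generate the GLS variance matrices, and that each of them reaches few leaves.

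\begin{lemma}\label{lem:rigid}
The following properties hold.
\begin{enumerate}[label=(\alph*)]
\item The matrix $\var(\tilde\betab)$ is a finite sum of matrices $\ab\ab^\top$ with $\ab$ rigid.
\item A rigid $\ab$ is nonzero on at most $n^L$ leaves if $\ab(r)\neq\boldsymbol{0}$, and on at most $(n+1)n^{L-1}$ leaves otherwise.
\item Let $\ab$ be rigid, and suppose that for each $v$ the rows of $S(v)$ orthogonal to $\ab(v)$ span $\ab(v)^\perp$. Let all errors be independent, with variance $\epsilon$ on these rows and variance one on the others. Then $\var(\tilde\betab)$ tends to a positive multiple of $\ab\ab^\top$ as $\epsilon\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
Let $\Delta=(n+1)n^{L-1}-1$, and note that $\Delta\geq n^L$. By Lemma \ref{lem:rigid}(a), it suffices to show that $(\sum_i\xi_i)^2\leq\Delta\sum_i\xi_i^2$, where $\xi_i=\qb^\top\ab_{H_i}$, $\ab$ is rigid, and $\qb\in\rr^n$. If at most $\Delta$ of the $\xi_i$ are nonzero, this is the Cauchy--Schwarz inequality. Otherwise, Lemma \ref{lem:rigid}(b) implies that $\ab(r)=\boldsymbol{0}$ and that $H$ contains every leaf on which $\ab$ is nonzero. In that case $\sum_i\xi_i=\qb^\top\ab(r)=0$.

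For sharpness, give the root $n+1$ children and every other vertex above level $L$ exactly $n$ children, so that there are $\Delta+1$ leaves. Let $x$ be the consistent scalar function that equals $-\Delta$ at one leaf and $1$ at the others. It vanishes only at the root. Fix a unit vector $\qb$, and vectors $\zb_1,\dots,\zb_n$ that span $\qb^\perp$ and sum to zero. Every linear relation among the $\zb_i$ has equal coefficients.

Set $\ab(r)=\boldsymbol{0}$. For the children $c_0,\dots,c_n$ of the root, set $\ab(c_i)=x(c_i)\qb+\zb_i$, where $\zb_0=\boldsymbol{0}$. For the children $c_1,\dots,c_n$ of any other parent $v$, set
\[ \ab(c_i)=\frac{x(c_i)}{x(v)}\ab(v)+\zb_i. \]
Then $\ab$ is consistent and $\qb^\top\ab(v)=x(v)$. Suppose $\lambda_v\ab(v)$ is also consistent. At each parent, comparing the terms in the $\zb_i$ shows that $\lambda_{c_1}=\dots=\lambda_{c_n}$. The remaining term shows that this value equals $\lambda_v$ if $v\neq r$, and $\lambda_{c_0}$ if $v=r$. So $\ab$ is rigid. Now choose the measurements as in Lemma \ref{lem:rigid}(c), and let the $H_i$ be the $\Delta$ single leaves with $x=1$. The ratio of $\var(\qb^\top\tilde\betab_H)$ to $\sum_i\var(\qb^\top\tilde\betab_{H_i})$ tends to $\Delta^2/\Delta$.
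\end{proof}

Exponential growth in the depth already occurs for very simple counting queries.

\begin{example}
As in Example 1 of \citet{cz}, suppose each vertex measures its total population, its population under 18, and its population aged 18 or over. The rows of $S(v)$ are $(1,1)$, $(1,0)$, and $(0,1)$. Arrange the vectors
\[ (1,0),\ (0,1),\ (-1,1),\ (-1,0),\ (0,-1),\ (1,-1) \]
in a cycle. Each is orthogonal to one row of $S(v)$, and is the sum of its two linearly independent neighbors. On a complete binary tree, assign $(1,0)$ to the root, and assign the two neighbors of each vertex's vector to its children. This function is rigid.

For even $L$, the number of leaves that receive $(1,0)$ is $(2^L+2)/3$, which is the number of closed walks of length $L$ from a vertex of a hexagon. In the limit of Lemma \ref{lem:rigid}(c), adding the variances of the total populations of these leaves understates the variance of their union by this same factor. With $L=4$ and Gaussian errors, a nominal $0.95$ CI has coverage of about $0.58$. \qed
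\end{example}

\section{Comparison with Hay et al.\ (2010) and Cohen et al.\ (2021)}\label{sec:compare}

In this section, one count is measured at each vertex with variance one. \citet[Theorem 4(iv)]{hay} compare GLS on a complete $k$-ary tree with the estimator that sums the measurements of the fewest disjoint subtrees forming a range. They show that there is a range on which GLS reduces the variance by a factor of at least $(2L(k-1)-k)/3$, which is unbounded in $L$. Theorem \ref{thm:five} shows that this growth is due entirely to the absence of subtraction from the baseline. Once subtraction is allowed, the factor is at most $5$ for every range, and indeed for every region.

\citet{cohen} define the fragmentation score $\mathrm{Frag}(H)=\sum_v\nabla g(v)^2$, where $g=1_H$ on the leaves and $g(v)$ is the mean of $g$ over the children of $v$. With our convention at the root, their Corollary 3 identifies it with the variance of the one-pass estimator. If every parent has at least $k\geq2$ children, Theorems \ref{thm:five}--\ref{thm:onepass} give
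\[ \frac{D(H)}{\min\{5,C(k)\}}\leq\var(\tilde\beta_H)\leq\mathrm{Frag}(H)\leq\frac{k}{k-1}\var(\tilde\beta_H)\leq\frac{k}{k-1}D(H). \]
So the fragmentation score, the off-spine distance, and the GLS variance agree up to absolute constants.

\section{Conclusion}\label{sec:conclusion}

When variances grow geometrically from parents to their sets of children, full information improves on the add-subtract and one-pass estimators by factors that do not depend on the depth. For commuting designs, a substantially smaller variance for an off-spine region therefore requires a different spine, a different allocation of noise, or an estimator that is not linear and unbiased. Covariances can safely be omitted for such designs, but not in general.

Two sharp constants remain undetermined. One is the constant in Theorem \ref{thm:kappa} for $\kappa<3$ not of the form $1+2/j$. The other is the constant for equal variances and an even minimum number of children $k\geq4$, which our results place between $C(k+1)$ and $C(k)$. We have also not evaluated $\kappa$ for the production measurements. These include a coarsened group quarters query and vertex-specific constraints, so they need not satisfy Assumption \ref{a:diag}.

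\begin{thebibliography}{99}

\bibitem[Abowd et~al.(2022)]{abowd} Abowd, J.~M., Ashmead, R., Cumings-Menon, R., et~al. (2022). The 2020 Census Disclosure Avoidance System TopDown algorithm. \textit{Harvard Data Science Review}, Special Issue 2.

\bibitem[Aitken(1935)]{aitken} Aitken, A.~C. (1935). On least squares and linear combination of observations. \textit{Proceedings of the Royal Society of Edinburgh}, 55.

\bibitem[Andersson et~al.(2024)]{andersson} Andersson, J.~D., Pagh, R., Steiner, T.~A., and Torkamani, S. (2024). Count on your elders: Laplace vs Gaussian noise. arXiv:2408.07021.

\bibitem[arXiv:2612.28307(2026)]{improved} arXiv:2612.28307 (2026). Improved consistent release of hierarchical counts. Preprint.

\bibitem[Ben-Tal and Teboulle(1990)]{bental} Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. \textit{Linear Algebra and its Applications}, 139.

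\bibitem[Cohen et~al.(2021)]{cohen} Cohen, A., Duchin, M., Matthews, J., and Suwal, B. (2021). Census TopDown: The impacts of differential privacy on redistricting. \textit{Symposium on Foundations of Responsible Computing}. arXiv:2203.05085.

\bibitem[Cumings-Menon et~al.(2024)]{spines} Cumings-Menon, R., Ashmead, R., Kifer, D., Leclerc, P., Ocker, J., Ratcliffe, M., Zhuravlev, P., and Abowd, J.~M. (2024). Geographic spines in the 2020 Census Disclosure Avoidance System. \textit{Journal of Privacy and Confidentiality}, 14(3).

\bibitem[Cumings-Menon and Zhuravlev(2024)]{cz} Cumings-Menon, R. and Zhuravlev, P. (2024). Least squares estimation for hierarchical data. arXiv:2404.13164.

\bibitem[D\"orfler and Bullo(2013)]{dorfler} D\"orfler, F. and Bullo, F. (2013). Kron reduction of graphs with applications to electrical networks. \textit{IEEE Transactions on Circuits and Systems I}, 60(1).

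\bibitem[Fitch(1971)]{fitch} Fitch, W.~M. (1971). Toward defining the course of evolution: Minimum change for a specific tree topology. \textit{Systematic Zoology}, 20(4).

\bibitem[Ghazi et~al.(2026)]{ghazi} Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., and Sealfon, A. (2026). Denoising the US Census: Succinct block hierarchical regression. \textit{Science}. arXiv:2603.10099.

\bibitem[Hay et~al.(2010)]{hay} Hay, M., Rastogi, V., Miklau, G., and Suciu, D. (2010). Boosting the accuracy of differentially private histograms through consistency. \textit{Proceedings of the VLDB Endowment}, 3. arXiv:0904.0942.

\bibitem[Honaker(2015)]{honaker} Honaker, J. (2015). Efficient use of differentially private binary trees. \textit{Theory and Practice of Differential Privacy}.

\bibitem[Lyons and Peres(2016)]{lyons} Lyons, R. and Peres, Y. (2016). \textit{Probability on Trees and Networks}. Cambridge University Press.

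\bibitem[Maddison(1991)]{maddison} Maddison, W.~P. (1991). Squared-change parsimony reconstructions of ancestral states for continuous-valued characters on a phylogenetic tree. \textit{Systematic Zoology}, 40(3).

\bibitem[Maurer(1976)]{maurer} Maurer, S.~B. (1976). Matrix generalizations of some theorems on trees, cycles and cocycles in graphs. \textit{SIAM Journal on Applied Mathematics}, 30(1).

\bibitem[Nazarov et~al.(1999)]{ntv} Nazarov, F., Treil, S., and Volberg, A. (1999). The Bellman functions and two-weight inequalities for Haar multipliers. \textit{Journal of the American Mathematical Society}, 12(4).

\bibitem[Qardaji et~al.(2013)]{qardaji} Qardaji, W., Yang, W., and Li, N. (2013). Understanding hierarchical methods for differentially private histograms. \textit{Proceedings of the VLDB Endowment}, 6(14).

\bibitem[Sankoff(1975)]{sankoff} Sankoff, D. (1975). Minimal mutation trees of sequences. \textit{SIAM Journal on Applied Mathematics}, 28(1).

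\bibitem[Xiao et~al.(2023)]{xiao} Xiao, Y., He, G., Zhang, D., and Kifer, D. (2023). An optimal and scalable matrix mechanism for noisy marginals under convex loss functions. \textit{Advances in Neural Information Processing Systems}, 36.

\end{thebibliography}

\appendix

\section{Lower Bounds on the GLS Variance}\label{app:lower}

\subsection{Additional Notation}

This appendix proves \eqref{eq:five} and \eqref{eq:kappa}. For $\kappa>1$, let
\[ \mu=\frac1{\kappa-1},\qquad R=1+\mu=\kappa\mu. \]
Then $C(\kappa)$ is $2+4\mu$ for $\kappa\leq3$ and $2+3\mu+2\mu^2$ for $\kappa\geq3$. Fix $f:\tree\to[0,1]$ that attains $E_w(H)$, and let $e(v)=\sum_{x\in\tree_v}w(x)\nabla f(x)^2$.

The inductive claims below are unchanged when $f$, including its value at $p(v)$, is replaced by $1-f$ and $H$ by its complement. So, at a parent $v$, we may assume that
\[ \delta=\sum_{c\in\children(v)}\phi(c)\geq0. \]
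We write $t=f(p(v))$, $u=1-t$, and $s=1-f(v)$. For any $\gamma>0$, the recursion \eqref{eq:dp} then gives $\phi(v)=\min\{\delta,w(v)\}$ and
\begin{equation}\label{eq:step}
e(v)-\gamma m(v)=w(v)(u-s)^2+\sum_{c\in\children(v)}\big(e(c)-\gamma m(c)-\gamma\phi(c)^-\big).
\end{equation}

\subsection{Equal Variances}

The remainder in the induction is described by the following function.

\begin{lemma}\label{lem:huber}
For $\theta>0$, let $Q(u)=\max_{0\leq\eta\leq\theta}(2\eta u-R\eta^2)$. For all $s,u\in[0,1]$, we have $0\leq Q(u)\leq u^2$,
\[ Q(s)+Q(1-s)\geq2\theta-2R\theta^2,\qquad\text{and}\qquad Q(u)-(u-s)^2\leq\min\{\kappa Q(s),\ Q(s)+\theta^2\}. \]
\end{lemma}
\begin{proof}
The bounds on $Q(u)$ follow from the choice $\eta=0$ and from $2\eta u-R\eta^2\leq u^2/R$. The next inequality follows from the choice $\eta=\theta$. For the last, let $\eta$ attain $Q(u)$. Since $2\eta(u-s)\leq\eta^2+(u-s)^2$, we have $Q(u)-(u-s)^2\leq2\eta s-\mu\eta^2$. The right side equals both $\kappa\big(2(\eta/\kappa)s-R(\eta/\kappa)^2\big)$ and $(2\eta s-R\eta^2)+\eta^2$.
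\end{proof}

\begin{proof}[Proof of \eqref{eq:five}]
Here $w\equiv1$, so $\phi(v)\in\{1,0,-1\}$. Take $Q$ from Lemma \ref{lem:huber} with $\kappa=R=2$ and $\theta=1/5$. We claim that
\[ e(v)-\frac{m(v)}5\geq\begin{cases}Q(1-t)&\phi(v)=1,\\ 1/25&\phi(v)=0,\\ Q(t)&\phi(v)=-1.\end{cases} \]
At a leaf this follows from $Q(u)\leq u^2$.

At a parent, pair each child having $\phi=-1$ with a distinct child having $\phi=1$. In \eqref{eq:step} with $\gamma=1/5$, each pair contributes at least $Q(s)+Q(1-s)-1/5\geq1/25$. Each child with $\phi=0$ also contributes at least $1/25$, and each of the $\delta$ remaining children contributes at least $Q(s)\geq0$. If $\delta\leq1$, there is a pair or a child with $\phi=0$, because $v$ has at least two children. This settles the case $\delta=0$. If $\delta=1$, the total is at least $(u-s)^2+Q(s)+1/25\geq Q(u)$. If $\delta\geq2$, it is at least $(u-s)^2+2Q(s)\geq Q(u)$.

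At the root, $t=0$ and $Q(1)=8/25\geq1/5$. Hence $e(r)\geq(m(r)+\phi(r)^+)/5=D(H)/5$.
\end{proof}

\subsection{Unequal Variances}

The next lemma isolates the properties of $Q$ that the weighted induction requires.

\begin{lemma}\label{lem:cert}
Let $\gamma>0$, $Q:[0,1]\to\rr$, and $P(s)=Q(s)+Q(1-s)-\gamma$. Suppose that, for all $s,u\in[0,1]$,
\begin{enumerate}[label=(\alph*)]
\item $0\leq Q(u)\leq u^2$ and $P(u)\geq0$;
\item $Q(u)\leq\kappa Q(s)+(u-s)^2$;
\item $Q(u)\leq Q(s)+\frac{\kappa-1}2P(s)+(u-s)^2$.
\end{enumerate}
Then $E_w(H)\geq\gamma D_w(H)$ whenever $w$ satisfies the condition in \eqref{eq:kappa}.
\end{lemma}
\begin{proof}
Note that $P(s)=P(1-s)$. Averaging (c) at $(s,u)$ and at $(1-s,1-u)$ gives
\begin{equation}\label{eq:P}
\tfrac12P(u)\leq\tfrac\kappa2P(s)+(u-s)^2.
\end{equation}
We claim that
\[ e(v)-\gamma m(v)\geq\phi(v)^+Q(1-t)+\phi(v)^-Q(t)+\tfrac12\big(w(v)-|\phi(v)|\big)P(t). \]
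At a leaf this follows from (a). At a parent, scale the weights so that $w(v)=1$, and let $\omega$ be the total weight of the children. Then $\omega\geq\kappa$ and $\omega\geq\delta$. Substituting the claim for the children into \eqref{eq:step}, and using $Q(1-s)-\gamma=P(s)-Q(s)$, we obtain
\[ e(v)-\gamma m(v)\geq(u-s)^2+\delta Q(s)+\tfrac12(\omega-\delta)P(s). \]
If $\delta\leq1$, then by (c) and \eqref{eq:P} the right side is at least
\[ (u-s)^2+\delta\left(Q(s)+\tfrac{\kappa-1}2P(s)\right)+(1-\delta)\tfrac\kappa2P(s)\geq\delta Q(u)+\tfrac12(1-\delta)P(u). \]
If $\delta>1$, then by (b) and (c) it is at least
\[ (u-s)^2+Q(s)+(\kappa-1)\min\{Q(s),\tfrac12P(s)\}\geq Q(u). \]
This proves the claim. At the root, $t=0$ and $Q(1)=P(0)+\gamma\geq\gamma$, so $e(r)\geq\gamma(m(r)+\phi(r)^+)$.
\end{proof}

For $\kappa\geq3$ we will use a function with three pieces. Let
\begin{gather*}
\gamma=\frac1{2+3\mu+2\mu^2}=\frac1{1+R(1+2\mu)},\qquad u_0=R^2\gamma=\frac{1+\mu\gamma}2,\qquad u_1=\frac R{1+2\mu},\\
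\psi(u)=2Ru-(1+2\mu)u^2-R^3\gamma,\qquad h(s)=s(1-s)-\frac{s^2}{2R}-\frac{\mu R\gamma}2.
\end{gather*}
Then $1/2<u_0<u_1<1$, and $\psi$ attains its maximum at $u_1$, where $\psi(u_1)=\gamma+\gamma\mu^2/(1+2\mu)$. Comparing coefficients gives
\begin{align}
u^2/R-\psi(u)&=(u-u_0)^2/(R\gamma),\label{eq:I1}\\
\psi(u)-(u-s)^2&=s^2/R+h(s)-2R\Big(u-\frac{R+s}{2R}\Big)^2,\label{eq:I2}\\
s^2/R+\psi(1-s)-\gamma&=2\mu h(s).\label{eq:I3}
\end{align}

\begin{lemma}\label{lem:three}
Let $Q(u)$ equal $u^2/R$ on $[0,u_0]$, $\psi(u)$ on $[u_0,u_1]$, and $\psi(u_1)$ on $[u_1,1]$. Then $Q$ satisfies the conditions of Lemma \ref{lem:cert} with this value of $\gamma$.
\end{lemma}
\begin{proof}
By \eqref{eq:I1}, $Q$ is continuously differentiable, nonnegative, and nondecreasing, and $\psi(u)\leq Q(u)\leq u^2/R$. The function $u\mapsto Q(u)-(u-s)^2$ is concave, so any stationary point is a maximizer. Let
\[ G(s)=\max_{0\leq u\leq1}\{Q(u)-(u-s)^2\}-Q(s)\geq0. \]
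Condition (c) is the inequality $P(s)\geq2\mu G(s)$, which also gives $P\geq0$ and so completes (a). We check it on four intervals.

First, let $s\leq u_0/\kappa=\mu R\gamma$. The maximizer is $u=\kappa s$, which gives $2\mu G(s)=2s^2/R$. Since $R\gamma\leq1/(1+2\mu)$, we have $1-s\geq u_1$, and
\[ P(s)=\frac{s^2}R+\frac{\gamma\mu^2}{1+2\mu}\geq\frac{s^2}R+\mu^2R\gamma^2\geq\frac{2s^2}R. \]

Second, let $u_0/\kappa\leq s\leq u_0$. The map $s\mapsto(R+s)/(2R)$ sends $[u_0/\kappa,u_1]$ onto $[u_0,u_1]$, so \eqref{eq:I2} gives $G(s)=h(s)$. Also, $P(s)\geq2\mu h(s)$ by \eqref{eq:I3} and $Q\geq\psi$.

Third, let $s\geq u_1$. Then $G(s)=0$, and $P(s)=P(1-s)\geq0$ by the first two cases.

Fourth, let $u_0\leq s\leq u_1$. Here $G(s)=s^2/R+h(s)-\psi(s)$ is convex and $P(s)=2\mu h(1-s)$ is concave. The inequality holds at both endpoints, so it holds between them.

It remains to check (b). If $s\leq u_0$, then $\kappa Q(s)=(\kappa-1)s^2$, and $Q(u)\leq u^2/R\leq(\kappa-1)s^2+(u-s)^2$ by the Cauchy--Schwarz inequality. If $s\geq u_0$, then $Q(1-s)\leq Q(s)$. Thus $P(s)\leq2Q(s)$, and (b) follows from (c).
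\end{proof}

\begin{proof}[Proof of \eqref{eq:kappa}]
For $\kappa\geq3$, combine Lemmas \ref{lem:cert} and \ref{lem:three}. For $\kappa<3$, take $Q$ from Lemma \ref{lem:huber}, and use $\gamma=\theta=1/(2+4\mu)$ instead. Then $P(s)\geq\theta-2R\theta^2=2\mu\theta^2$, so $\frac{\kappa-1}2P(s)\geq\theta^2$. The conditions of Lemma \ref{lem:cert} now follow from Lemma \ref{lem:huber}.
\end{proof}

\section{Extremal Hierarchies}\label{app:extremal}

This appendix proves the sharpness claims of Theorems \ref{thm:five} and \ref{thm:kappa}, with $n=1$ and $V(v)=w(v)$. In each construction the vertices carry signs, all leaves are in level $L$, and $H$ is the set of positive leaves.

We bound $E_w(H)$ from above using a function $f$ specified by \textit{offsets}. An offset $s$ means that $f(v)=1-s$ if $v$ is positive and $f(v)=s$ if $v$ is negative. Leaves have offset zero. On an edge with offsets $s$ and $s'$, $|\nabla f|$ is $|s-s'|$ if the signs agree and $|1-s-s'|$ if they differ.

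A \textit{pure} vertex above level $L$ has pure children of its own sign, whose total weight is $\kappa$ times its own. Consider a pure subtree with $d$ levels whose top vertex has weight $w$. Suppose the value of $f$ at its parent is at distance $s$ from the value on its leaves. Using the offset $s\kappa^{-i}$ on its $i$th level for $1\leq i<d$, and summing a geometric series, its energy is at most
\begin{equation}\label{eq:pure}
ws^2\left(1/R+\kappa^{1-d}\right).
\end{equation}

To bound $D_w(H)$ from below, suppose that at every parent $x\in\tree_v$ the children with the sign of $x$ outweigh the others by at least $w(x)$. Then \eqref{eq:dp} gives $\phi(x)=\pm w(x)$, according to the sign of $x$. Consequently, $m(v)$ is the total weight of the proper descendants of $v$ whose sign differs from that of their parent.

\subsection{Binary Trees}

Take the complete binary tree with unit weights and $L=2M$, and a path $v_0,\dots,v_L$ from the root to a leaf. Make $v_l$ positive if $l\equiv0,3\pmod4$ and negative otherwise. For $l<L$, give $v_l$ the offset $2/5$, and let its child off the path be pure and of the same sign.

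By \eqref{eq:pure} with $\kappa=R=2$, the pure subtrees have total energy at most $4M/25+O(1)$. The $M$ edges between $v_{2i}$ and $v_{2i+1}$ have energy $1/25$ each. The other edges of the path have energy zero, apart from those at its ends. Hence $E(H)\leq M/5+O(1)$.

For each $i<M$, a path through $v_{2i}$ and $v_{2i+1}$ joins leaves of opposite signs in their two pure subtrees. These paths are edge-disjoint, and an integer-valued $f$ must change along each of them. So $D(H)\geq M$, and $D(H)/E(H)\to5$.

\subsection{The Case $\kappa\geq3$}

Let $\rho=2\mu\leq1$, and use the notation of Lemma \ref{lem:three}. A vertex of \textit{type} $i\geq0$ and weight $w$ has pure children of its own sign, with total weight $(1+1/\rho)w$. It also has children of the opposite sign, with total weight $w/\rho$. These have type $i-1$, or are pure if $i=0$. The two totals are $(\kappa+1)w/2$ and $(\kappa-1)w/2$. So Assumption \ref{a:growth} holds, and for odd $\kappa$ the tree can be taken to be complete and $\kappa$-ary with equal weights.

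Let the root be positive, with type $M<L$ and weight $\rho^M$. The vertices of type $i$ have total weight $\rho^i$, so
\[ D_w(H)\geq m(r)=\sum_{i=0}^M\rho^{i-1}. \]
Give type $i$ the offset $s_i\in[0,1/2]$, where $s_0=1-u_0$ and $1-s_{i+1}=(R+s_i)/(2R)$. By \eqref{eq:I1}--\eqref{eq:I3},
\[ \frac{s_0^2+(1-s_0)^2}R=\gamma+\rho h(s_0),\qquad \frac{s_i^2+s_{i+1}^2}R+(1-s_i-s_{i+1})^2=\gamma+\rho h(s_{i+1})-h(s_i). \]
Using \eqref{eq:pure} and letting $L\to\infty$ with $M$ fixed, we obtain
\begin{align*}
\limsup_{L\to\infty}E_w(H)&\leq\frac{s_0^2+(1-s_0)^2}{\rho R}+\sum_{i=0}^{M-1}\rho^i\left(\frac{s_i^2+s_{i+1}^2}R+(1-s_i-s_{i+1})^2\right)+O(\rho^M)\\
&=\gamma\sum_{i=0}^M\rho^{i-1}+O(\rho^M),
\end{align*}
because the terms in $h$ telescope. Since $\rho\leq1$, the error term is negligible relative to the sum as $M\to\infty$. Thus $D_w(H)/E_w(H)$ comes arbitrarily close to $1/\gamma=C(\kappa)$.

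\subsection{The Case $\kappa=1+2/j$}

Here $R=1+j/2$ and $C(\kappa)=2R+j$. Let $\theta=1/C(\kappa)$. The types are now $0,\dots,j-1$. A vertex of type $i$ and weight $w$ above level $L$ has two children. One has the same sign, weight $(1+1/j)w$, and type $i-1$, or is pure if $i=0$. The other has the opposite sign, weight $w/j$, and type $j-1-i$. The root has weight $j(j+1)/(2\kappa)$, and has one positive child of each type $i$, with weight $j-i$.

Since $(1+1/j)(j-i-1)+(i+1)/j=j-i$, type $i$ has total weight $j-i$ in every level below the root. The typed vertices of a level therefore weigh $j(j+1)/2$, and their children of opposite sign weigh $(j+1)/2$. Summing $m$ over the children of the root gives $D_w(H)\geq(L-1)(j+1)/2$.

Set $f(r)=0$, and give each vertex of type $i$ that is not a leaf the offset $(R+i)\theta$. Then $|\nabla f|=\theta$ on every edge between two such vertices. Each level from the second onward also begins pure subtrees of total weight $j+1$, to which \eqref{eq:pure} applies with $s=R\theta$. Hence
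\[ E_w(H)\leq L\theta^2\left(\frac{j(j+1)}2+R(j+1)\right)+O(1)=\frac{L\theta(j+1)}2+O(1), \]
and $D_w(H)/E_w(H)\to C(\kappa)$ as $L\to\infty$.

\section{Proofs of the Covariance Results}\label{app:cov}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
(a) Let $F$ be the matrix that maps a consistent $\bb$ to the stack of the vectors $V(v)^{-1/2}\bb(v)$, and let $N$ be its number of columns. Then $\var(\tilde\betab)=(F^\top F)^{-1}$. For each submatrix $F_J$ consisting of $N-1$ rows, define $\ab_J$ by requiring $\ab_J^\top\xb$ to be the determinant of $F_J$ with the row $\xb^\top$ appended. The Cauchy--Binet formula gives
\[ \det(F^\top F)\left(1+\xb^\top(F^\top F)^{-1}\xb\right)=\det(F^\top F+\xb\xb^\top)=\det(F^\top F)+\sum_J(\ab_J^\top\xb)^2. \]
Hence $\var(\tilde\betab)=\sum_J\ab_J\ab_J^\top/\det(F^\top F)$. A nonzero $\ab_J$ spans the null space of $F_J$. Each row of $F$ depends on the value at one vertex only, so any consistent $\bb$ with $\bb(v)\in\mathrm{span}(\ab_J(v))$ for all $v$ is also in this null space. Thus $\ab_J$ is rigid.

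(b) Fix a parent $v$. Divide $\tree$ into the parts $\tree_c$, for $c\in\children(v)$, and one remaining part, which contains $v$. Given a relation $\lambda_v\ab(v)=\sum_c\lambda_c\ab(c)$, multiplying $\ab$ on each part by the corresponding coefficient gives a consistent function. By rigidity, the coefficients agree on all parts where $\ab$ is not identically zero.

Suppose at least one of the vectors $\ab(v)$ and $\ab(c)$, for $c\in\children(v)$, is nonzero. The nonzero ones then satisfy only one relation up to scale, so there are at most $n+1$ of them. Each zero vector has a free coefficient, so $\ab$ vanishes on its entire part.

By induction from the leaves, if $v$ is in level $l$ and $\ab(v)\neq\boldsymbol{0}$, then $\ab$ is nonzero on at most $n^{L-l}$ leaves of $\tree_v$. This proves the first bound. If $\ab(r)=\boldsymbol{0}$, choose a vertex of least level at which $\ab$ is nonzero, and apply the preceding paragraph to its parent. Then $\ab$ is supported in at most $n+1$ subtrees $\tree_c$ with $\ab(c)\neq\boldsymbol{0}$, and each contributes at most $n^{L-1}$ leaves.

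(c) Write $\Sigma_\epsilon=\var(\tilde\betab)$. This matrix decreases as $\epsilon$ decreases, so it has a positive semidefinite limit $\Sigma_0$. If $\xb^\top$ is a row of $S(v)$ orthogonal to $\ab(v)$, then $\var(\xb^\top\tilde\betab(v))\leq\epsilon$. It follows that $\xb^\top\bb(v)=0$ for every $\bb$ in the range of $\Sigma_0$. Thus $\bb(v)\in\mathrm{span}(\ab(v))$ for all $v$, and by rigidity $\Sigma_0$ is a multiple of $\ab\ab^\top$. Finally, $\nu=\ab^\top\Sigma_\epsilon^{-1}\ab$ does not depend on $\epsilon$, and $\Sigma_\epsilon\geq\ab\ab^\top/\nu$ by the Cauchy--Schwarz inequality. So the multiple is positive.
\end{proof}

The proof of Theorem \ref{thm:iff} uses the following case of the covariance formula of \citet[Algorithms 1 and 2]{cz}.

\begin{lemma}[\citealp{cz}]\label{lem:cz}
Suppose all leaves are in level $L$. Let $B(v)=V(v)$ at the leaves, and for each parent $v$ and $c\in\children(v)$ let
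\[ B(v)=\Big(V(v)^{-1}+\Big(\sum_{c'\in\children(v)}B(c')\Big)^{-1}\Big)^{-1},\qquad A(c)=B(c)\Big(\sum_{c'\in\children(v)}B(c')\Big)^{-1}. \]
If $c_1$ and $d$ are distinct children of the root, and $c_{i+1}\in\children(c_i)$ for $1\leq i<l$, then
\[ \cov(\tilde\betab(c_l),\tilde\betab(d))=A(c_l)\cdots A(c_1)\left(B(r)A(d)^\top-B(d)\right). \]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
If (a) holds, then \eqref{eq:diag} reduces (b) to the case $n=1$, in which the constant of Theorem \ref{thm:cov} is one.

Conversely, suppose (b) holds. Both statements are invariant under a linear change of the histogram coordinates, so we may assume that $I\in\mathcal{F}$. Fix $X,Y\in\mathcal{F}$ and $L\geq1$. In the complete $K$-ary tree of depth $L$, choose $c_1,\dots,c_L$ and $d$ as in Lemma \ref{lem:cz}. Set $V(c_i)=X$, $V(d)=Y$, and $V(v)=I$ at all other vertices.

Let $K\to\infty$. By induction from the leaves, $B(v)\to V(v)$ and $K^{-1}\sum_{c\in\children(v)}B(c)\to I$, uniformly over the vertices. Hence $KA(c_i)\to X$ and $A(d)\to0$, so
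\[ K^L\cov(\tilde\betab(c_L),\tilde\betab(d))\to-X^LY. \]
Applying (b) to the leaf $c_L$ and the set of leaves of $\tree_d$ shows that the symmetric part of this covariance is negative semidefinite. Therefore $X^LY+YX^L\geq0$ for every $L$.

Work in an orthonormal basis of eigenvectors of $X$, with eigenvalues $\lambda_i>0$. The $2\times2$ principal minors of $X^LY+YX^L$ give
\[ (\lambda_i^L+\lambda_j^L)^2\,Y[i,j]^2\leq4\lambda_i^L\lambda_j^L\,Y[i,i]\,Y[j,j]. \]
Letting $L\to\infty$ shows that $Y[i,j]=0$ whenever $\lambda_i\neq\lambda_j$, so $X$ and $Y$ commute. Thus $\mathcal{F}$ is a commuting family of symmetric matrices, and a single orthogonal matrix diagonalizes all of them.
\end{proof}

\end{document}
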